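# A Short Proof of the Bartelt–Li Theorem on Abadie's Constraint Qualification and Hausdorff Strong Unicity

Claude

*Autonomous unpublished manuscript*

Consider uniform approximation of an $\mathbb R^m$-valued function $f$ on a finite set from a subspace not containing $f$. Bartelt and Li proved that Hausdorff strong unicity of order one is equivalent to a strong Kolmogorov criterion, and also to Hoffman's error bound and to Abadie's constraint qualification for the associated quadratic inequalities. We give a short proof that quotes only Farkas' lemma. The proof also shows that, for these inequalities, Abadie's condition at one feasible point implies it at all feasible points.

## 1. INTRODUCTION

Let $I$ be a nonempty finite set, and write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm. The space $C(I,\mathbb R^m)$ of all maps from $I$ to $\mathbb R^m$ carries the norm $\|f\|:=\max_{i\in I}|f(i)|$. Throughout, $G$ is a subspace with basis $g^1,\dots,g^n$, and $f\in C(I,\mathbb R^m)\setminus G$. Put

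$$d:=\operatorname{dist}(f,G)>0,\qquad P:=\{g\in G:\|f-g\|=d\}.$$

The set $P$ of best approximations is nonempty, compact, and convex. It is *Hausdorff strongly unique* (of order one) if, for some $\gamma>0$,

$$\|f-g\|\ge d+\gamma\operatorname{dist}(g,P)\qquad\text{for } g\in G. \tag{1}$$

When $P$ is a single point, this is the strong unicity of Newman and Shapiro [8].

Bartelt and Li [1, Theorem 14] characterized (1) in four ways, by viewing $P$ as the solution set of a system of convex quadratic inequalities. Their proof passes from the strong Kolmogorov criterion to (1) in three stages. First, Abadie's constraint qualification is deduced from the weak Slater condition for an auxiliary system. Next, Li's theorem on general convex quadratic systems [6] gives a global error bound. Finally, this bound is converted into (1) by comparing local and global forms of strong unicity [1, Theorems 7 and 9]. A separate perturbation argument gives the converse.

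That is the only complete proof of the theorem known to us. Later work pursued other aims. Ngai and Théra [9] extended Li's theorem to Banach spaces, Bartelt and Li [2] determined the exact order of strong unicity, and Yi, Li, and Pong [14] obtained local Hölder error bounds for wider classes of convex systems.

Our purpose is to replace all three stages by one direct estimate (Theorem 2). Given $g\in G$, we project it linearly onto a subspace and multiply the result by an explicit scalar. This produces a best approximation close enough to $g$ to give (1), however large $g$ is. The full theorem (Theorem 5) then follows from one cycle of implications, and no result on error bounds or constraint qualifications is quoted. The individual devices are classical and are credited in the remarks. The contribution is their arrangement into a direct proof.

## 2. ACTIVE CONSTRAINTS VERSUS COMMON EXTREME POINTS

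For $x\in\mathbb R^n$ let $g_x:=\sum_k x_kg^k$, and define

$$h_i(x):=|f(i)-g_x(i)|^2-d^2,\qquad h(x):=\max_{i\in I}h_i(x)=\|f-g_x\|^2-d^2\ge 0.$$

The system

$$h_i(x)\le 0\qquad\text{for } i\in I \tag{2}$$

has the solution set $S=\{x:g_x\in P\}$. Expanding the square gives

$$h_i(x+u)=h_i(x)+\langle\nabla h_i(x),u\rangle+|g_u(i)|^2, \tag{3}$$

where

$$\langle\nabla h_i(x),u\rangle=-2\langle f(i)-g_x(i),g_u(i)\rangle. \tag{4}$$

For $p\in P$, let $E(p):=\{i:|f(i)-p(i)|=d\}$ be the nonempty set of extreme points of $f-p$. For $x\in S$, the set of active constraints is $J(x):=\{i:h_i(x)=0\}=E(g_x)$. The common extreme points form the set

$$J:=\bigcap_{p\in P}E(p),$$

which is denoted by $J(f)$ in [1].

**LEMMA 1.** *There is $p_0\in P$ with $E(p_0)=J$, and every $p\in P$ agrees with $p_0$ on $J$.*

*Proof.* Choose $p_0\in P$ so that $E(p_0)$ has as few elements as possible. Let $p\in P$ and $q:=(p+p_0)/2\in P$. The vectors $f(i)-p(i)$ and $f(i)-p_0(i)$ lie in the closed Euclidean ball of radius $d$ about the origin. Their midpoint can lie on its boundary only if they coincide. Hence

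$$E(q)\subset\{i\in E(p_0):p(i)=p_0(i)\}.$$

By minimality, the right-hand side is all of $E(p_0)$. So $p=p_0$ on $E(p_0)$, and therefore $E(p_0)\subset E(p)$. Since $p$ was arbitrary, $E(p_0)=J$. ∎

*Remark.* This fact is known; see [1, Lemma 13] and [7, Lemma 2.2].

Replacing $f$ by $f-p_0$ merely translates $P$, $S$, and the arguments of the $h_i$. It changes neither $d$, nor $J$, nor any property studied below. We may therefore take $p_0=0$, and we then call $f$ *normalized*. Put

$$V:=\{g\in G:g(i)=0\text{ for } i\in J\}.$$

For normalized $f$, Lemma 1 and the finiteness of $I$ give a number $\delta\in(0,d]$ such that

$$0\in P\subset V,\qquad |f(i)|=d\ \text{ for } i\in J,\qquad |f(i)|\le d-\delta\ \text{ for } i\notin J. \tag{5}$$

## 3. THE STRONG KOLMOGOROV CRITERION VERSUS HAUSDORFF STRONG UNICITY

The following estimate is the main step.

**THEOREM 2.** *Let $f$ be normalized, and suppose that*

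$$\max_{i\in J}\langle f(i),g(i)\rangle>0\qquad\text{for } g\in G\setminus V. \tag{6}$$

*Then (1) holds for some $\gamma>0$.*

*Proof.* Choose a subspace $W$ with $G=V\oplus W$. By (6) and the compactness of the unit sphere of $W$, there is $c>0$ such that

$$\max_{i\in J}\langle f(i),-w(i)\rangle\ge c\,d\,\|w\|\qquad\text{for } w\in W. \tag{7}$$

(If $W=\{0\}$, any $c>0$ will do.)

Let $g=v+w$ with $v\in V$ and $w\in W$, and put $e:=\|f-g\|-d\ge0$. For $i\in J$, the Cauchy–Schwarz inequality gives

$$d(d+e)\ge\langle f(i),f(i)-g(i)\rangle=d^2+\langle f(i),-w(i)\rangle.$$

Thus $\|w\|\le e/c$ by (7). With $\varepsilon:=e+\|w\|$, the triangle inequality gives

$$\|f-v\|\le d+\varepsilon,\qquad \|v\|\le 2d+\varepsilon.$$

Now let $t:=\delta/(\delta+\varepsilon)$. For $i\in J$ we have $|f(i)-tv(i)|=|f(i)|=d$. For $i\notin J$, by (5),

$$|f(i)-tv(i)|\le(1-t)|f(i)|+t\,|f(i)-v(i)|\le(1-t)(d-\delta)+t(d+\varepsilon)=d.$$

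Hence $tv\in P$. Since $\delta\le d$, it follows that

$$\operatorname{dist}(g,P)\le\|w\|+(1-t)\|v\|\le\|w\|+\varepsilon\,\frac{2d+\varepsilon}{\delta+\varepsilon}\le\|w\|+\frac{2d}{\delta}\,\varepsilon\le\left[\frac1c+\frac{2d}{\delta}\Big(1+\frac1c\Big)\right]e.$$

This is (1), with $\gamma$ the reciprocal of the bracket. ∎

*Remark.* The compactness argument for (7) is the usual one for strong unicity (cf. [3, 8]). Contracting toward a strictly feasible point is Robinson's device [11], used here inside $V$. The separation of the constraints that are always active from the others appears in Wang and Pang [13] and, for homogeneous linear systems, in Peña [10]. The second half of the proof is an explicit instance of linear regularity for a subspace and a convex set whose interior it meets (cf. [4]). No passage from local to global estimates is needed, because the denominator $\delta+\varepsilon$ absorbs the growth of $\|v\|$.

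## 4. HOFFMAN'S ERROR BOUND VERSUS ABADIE'S CONSTRAINT QUALIFICATION

**DEFINITION 3.** For $x\in S$, let

$$N(x):=\{y\in\mathbb R^n:\langle y,z-x\rangle\le0\text{ for } z\in S\},\qquad K(x):=\Big\{\sum_{i\in J(x)}\theta_i\nabla h_i(x):\theta_i\ge0\Big\}.$$

The system (2) satisfies *Abadie's constraint qualification* if $N(x)=K(x)$ for every $x\in S$.

**LEMMA 4** (Farkas; see [12, Corollary 22.3.1]). *Let $y,a_1,\dots,a_k\in\mathbb R^n$. If $\langle y,u\rangle\le0$ for every $u$ satisfying $\langle a_j,u\rangle\le0$ for all $j$, then $y$ is a nonnegative linear combination of the $a_j$.*

**THEOREM 5** [1, Theorem 14]. *For $f\in C(I,\mathbb R^m)\setminus G$ and $x^*\in S$, the following are equivalent.*

(i) *The system (2) satisfies Abadie's constraint qualification.*

(ii) *$\max_{i\in J}\langle f(i)-g_{x^*}(i),g(i)\rangle>0$ for every $g\in G$ that does not vanish identically on $J$.*

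(iii) *$\min_{i\in J}\langle\nabla h_i(x^*),u\rangle<0$ for every $u\in\mathbb R^n$ such that $g_u$ does not vanish identically on $J$.*

(iv) *Hoffman's error bound holds: for some $\lambda>0$,*

$$\operatorname{dist}(x,S)\le\lambda\max_{i\in I}(h_i(x))_+\qquad\text{for } x\in\mathbb R^n.$$

(v) *$P$ is Hausdorff strongly unique of order one.*

*Proof.* We may assume that $f$ is normalized. Then $0\in S$, $J(0)=J$, and $g_x$ vanishes on $J$ for every $x\in S$. In particular, (4) gives

$$\nabla h_i(x)=\nabla h_i(0)\qquad\text{for } i\in J,\ x\in S. \tag{8}$$

Note also that $\max_i(h_i)_+=h$, since $h\ge0$.

(i) ⇒ (iii). By (8), it suffices to show that $g_u\in V$ whenever $\langle\nabla h_i(0),u\rangle\ge0$ for all $i\in J$. Given such a $u$, define $y\in\mathbb R^n$ by

$$\langle y,z\rangle=-\sum_{i\in J}\langle g_u(i),g_z(i)\rangle\qquad\text{for } z\in\mathbb R^n.$$

Since $P\subset V$, the vector $y$ is orthogonal to $S$. So $y\in N(0)=K(0)$, and the assumption on $u$ yields

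$$0\le\langle y,u\rangle=-\sum_{i\in J}|g_u(i)|^2. \tag{9}$$

Thus $g_u\in V$.

(iii) ⇔ (ii). This is immediate from (4).

(ii) ⇒ (v). As $g_{x^*}$ vanishes on $J$, statement (ii) is (6), and Theorem 2 applies.

(v) ⇒ (iv). Since the $g^k$ are linearly independent, there is $\kappa>0$ with $|x|\le\kappa\|g_x\|$ for all $x$. Also $h(x)\ge2d(\|f-g_x\|-d)$. Therefore

$$\operatorname{dist}(x,S)\le\kappa\operatorname{dist}(g_x,P)\le\frac{\kappa}{\gamma}\big(\|f-g_x\|-d\big)\le\frac{\kappa}{2d\gamma}\,h(x).$$

(iv) ⇒ (i). Fix $x\in S$. By (3),

$$\langle\nabla h_i(x),z-x\rangle\le h_i(z)\le0\qquad\text{for } i\in J(x),\ z\in S, \tag{10}$$

so $K(x)\subset N(x)$.

Conversely, let $y\in N(x)$, and let $u$ satisfy $\langle\nabla h_i(x),u\rangle\le0$ for all $i\in J(x)$. For small $s>0$, the $h_i$ with $i\notin J(x)$ remain negative at $x+su$, so (3) gives $h(x+su)\le s^2\|g_u\|^2$. If $z$ is a point of $S$ nearest to $x+su$, then

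$$s\langle y,u\rangle\le\langle y,x+su-z\rangle\le|y|\operatorname{dist}(x+su,S)\le\lambda\,|y|\,\|g_u\|^2s^2.$$

Dividing by $s$ and letting $s\to0$ gives $\langle y,u\rangle\le0$. By Lemma 4, $y\in K(x)$. ∎

*Remark.* The last step is the standard argument that an error bound of the type introduced by Hoffman [5] implies Abadie's condition (cf. [6]). The harder converse, quoted from [6] in [1], is obtained here for the system (2) through (i) ⇒ (iii) ⇒ (ii) ⇒ (v) ⇒ (iv). We do not reprove it for arbitrary convex quadratic systems.

The proof used Abadie's condition only at the origin. Any other feasible point serves equally well.

**COROLLARY 6.** *Let $f\in C(I,\mathbb R^m)\setminus G$. If $N(x)=K(x)$ for a single $x\in S$, then all the statements of Theorem 5 hold.*

*Proof.* Normalize $f$, and take $u$ and $y$ as in the proof of (i) ⇒ (iii). Since $y$ is orthogonal to $S$, it lies in $N(x)$. So $y=\sum_{i\in J(x)}\theta_i\nabla h_i(x)$ with $\theta_i\ge0$. By (10) with $z=0$,

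$$0=\langle y,-x\rangle\le\sum_{i\in J(x)}\theta_ih_i(0).$$

Here $h_i(0)=0$ for $i\in J$ and $h_i(0)<0$ for $i\notin J$, so $\theta_i=0$ for $i\notin J$. By (8), $y\in K(0)$. Hence (9) holds, and (iii) follows. ∎

## REFERENCES

1. M. Bartelt and W. Li, Abadie's constraint qualification, Hoffman's error bounds, and Hausdorff strong unicity, *J. Approx. Theory* **97** (1999), 140–157.
2. M. Bartelt and W. Li, Exact order of Hoffman's error bounds for elliptic quadratic inequalities derived from vector-valued Chebyshev approximation, *Math. Program.* **88** (2000), 223–253.
3. M. Bartelt and H. McLaughlin, Characterizations of strong unicity in approximation theory, *J. Approx. Theory* **9** (1973), 255–266.
4. H. H. Bauschke, J. M. Borwein, and W. Li, Strong conical hull intersection property, bounded linear regularity, Jameson's property (G), and error bounds in convex optimization, *Math. Program.* **86** (1999), 135–160.
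5. A. J. Hoffman, On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards* **49** (1952), 263–265.
6. W. Li, Abadie's constraint qualification, metric regularity, and error bounds for differentiable convex inequalities, *SIAM J. Optim.* **7** (1997), 966–978.
7. W. Li, Various continuities of metric projections in $C_0(T,X)$, *J. Approx. Theory* **57** (1989), 150–168.
8. D. J. Newman and H. S. Shapiro, Some theorems on Chebyshev approximation, *Duke Math. J.* **30** (1963), 673–681.
9. H. V. Ngai and M. Théra, Error bounds for convex differentiable inequality systems in Banach spaces, *Math. Program.* **104** (2005), 465–482.
10. J. F. Peña, An easily computable upper bound on the Hoffman constant for homogeneous inequality systems, arXiv:2302.02193, 2023.
11. S. M. Robinson, An application of error bounds for convex programming in a linear space, *SIAM J. Control* **13** (1975), 271–273.
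12. R. T. Rockafellar, "Convex Analysis," Princeton Univ. Press, Princeton, NJ, 1970.
13. T. Wang and J.-S. Pang, Global error bounds for convex quadratic inequality systems, *Optimization* **31** (1994), 1–12.
14. M. Yi, G. Li, and T. K. Pong, Error bound for convex inequality systems via error-bound residual functions, arXiv:2612.36997, 2026.
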